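# What Does Sharing Buy? The Minimax Value of a Stochastic Gradient Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HiGrad procedure of Su and Zhu runs stochastic gradient descent on a tree, so that its threads share their early segments. This paper asks how much accuracy is owed to the sharing. At every fork, we let the longest branch continue and restart the others from scratch. We then compare the best algorithm on the tree with the best algorithm on the resulting independent runs. For quadratic objectives in unrestricted dimension, the two minimax risks are exactly equal. The risk depends only on the heights of the vertices and is given, within a factor of 8, by an explicit effective sample size. This quantity also identifies the trees on which Ruppert–Polyak efficiency is attainable. For non-quadratic objectives the answer is different. We determine the minimax rate on every tree in fixed dimension, and it depends only on the depths of the vertices. Cutting the forks can then degrade the error from $N^{-1/2}$ to $N^{-1/4}$, and a polynomial gap persists in unrestricted dimension.

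## 1 Introduction

Many estimators are now computed from data that are seen once and then discarded. The standard tool is stochastic gradient descent (SGD), which seeks the minimizer $\theta^*$ of an objective $f$ through the recursion
$$\theta_j=\theta_{j-1}-\gamma_j\,g(\theta_{j-1},Z_j),$$
where $g$ is an unbiased estimate of $\nabla f$. A budget of $N$ gradients need not be spent on one run. Dividing it saves time on parallel hardware, and the spread between the runs provides error bars.

The HiGrad procedure of Su and Zhu (2023) divides the budget along a tree. A run proceeds for a while and forks, and its branches fork again. Each path from the root to a leaf is a *thread*. The case for a tree rests on what its authors call *sharing*: a common segment is paid for once, yet lengthens every thread through it. Their default tree has four threads of length $3N/7$, whereas four equal independent runs have length $N/4$.

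That comparison does not isolate sharing, because independent runs need not be equal. Suppose that at every fork the longest branch continues and the others lose access to the past. We call this *cutting* the tree (Figure 1). Cutting preserves the budget, the number of threads, and the length of the longest thread, while removing all sharing. How much accuracy is lost?

```
             ┌─ 4 ─          ─ 1 ─── 2 ─── 4 ─
      ┌─ 2 ──┤
      │      └─ 5 ─                      ─ 5 ─
─ 1 ──┤
      │      ┌─ 6 ─                ─ 3 ─── 6 ─
      └─ 3 ──┤
             └─ 7 ─                      ─ 7 ─
```
*Figure 1: The default HiGrad tree and its cut. Every segment has length $N/7$.*

This paper answers the question in the minimax sense, allowing arbitrary randomized algorithms on both sides. For quadratic objectives, nothing is lost, whatever the tree, the condition number, and the distance of the starting point from $\theta^*$. Once the Hessian varies, a power of $N$ can be lost.

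The two answers come from two features of a vertex. Its *height*, the length of the longest path after it, limits how well its gradient can be multiplied by the inverse Hessian. Its *depth*, the length of the path leading to it, limits how close to $\theta^*$ that gradient can be measured. Cutting preserves heights and reduces depths. We show that heights alone determine the dimension-free quadratic risk, and that depths alone determine the non-quadratic rate in fixed dimension.

Several lines of work are related. Independent runs are used for estimation by Zhang et al. (2013) and for confidence intervals by Zhu et al. (2024). Our notion of an algorithm is the graph oracle model of Woodworth et al. (2018). Their general lower bounds involve only the size and depth of the graph, and they note that such bounds can be loose for irregular graphs. The closest result is due to Woodworth et al. (2020), who show that, on quadratics, equally long runs of accelerated SGD attain the minimax rate without intermediate communication. We obtain the exact quadratic risk for every graph, and explicit rates in terms of its heights.

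Exact results for noiseless quadratics go back to Nemirovsky (1992), and Simchowitz (2018) and Dereziński et al. (2026) give lower bounds for randomized methods. With noise, Shen and Li (2026) find the exact value of adaptive averaging and batching for SGD with prescribed step sizes. Our quadratic lower bound shares their use of duality and replicated eigenspaces. It handles unrestricted queries through a version of the block Krylov reduction of Chewi et al. (2023). In fixed dimension, our rate connects the passive stochastic approximation of Nazin et al. (1989), in which every vertex is a root, with the parametric rate of a single run.

Section 2 treats quadratic objectives and Section 3 treats non-quadratic ones. Section 4 draws consequences for the choice of a tree, Section 5 gives two extensions, and Section 6 lists open questions. Complete proofs are in the appendix.

## 2 Quadratic Objectives

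### 2.1 Problem statement

Let $\mathcal G$ be a directed acyclic graph with $N$ vertices. We are mainly interested in forests, with edges directed from parent to child. An *algorithm on $\mathcal G$* chooses at each vertex $v$ a point $x_v\in\mathbb R^d$ and observes
$$g_v=\nabla f(x_v)+\epsilon_v .$$
The point $x_v$ is a measurable function of a common random seed and of the answers at the strict ancestors of $v$. The output $\widehat\theta$ is a measurable function of the seed and of all $N$ answers. The algorithm may know $\mathcal G$, $d$, and the positive constants in the following assumptions.

**Assumption 1 (Regularity of the objective).** The Hessian satisfies $\mu I\preceq\nabla^2f\preceq LI$, where $\mu<L$, and $\|\theta^*\|\le R$.

**Assumption 2 (Regularity of the noise).** The $\epsilon_v$ are i.i.d. and independent of the seed. They have mean zero and covariance $V$, with $\operatorname{tr}V\le\sigma^2$.

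In this section $f(\theta)=\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$, with $H$, $\theta^*$, and the law of the noise unknown. The dimension-free minimax risk is
$$\mathcal R(\mathcal G)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|\widehat\theta-\theta^*\|^2 .$$

The *height* $\operatorname{ht}(v)$ is the number of edges in the longest directed path starting at $v$. Write
$$m_k=\#\{v:\operatorname{ht}(v)\ge k\},\qquad D=1+\max_v\operatorname{ht}(v).$$
In a forest, $m_k$ counts the vertices that remain after all leaves have been deleted $k$ times, and $D$ is the length of the longest thread.

For a forest $\mathcal T$, define $\mathcal T^{\rm cut}$ by keeping, at each non-leaf vertex, only the edge to one child of greatest height. This is the standard long-path decomposition. It consists of one path for each leaf, and every vertex keeps its height.

### 2.2 The exact risk

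**Proposition 1.** *For every $\mathcal G$,*
$$\mathcal R(\mathcal G)=\inf_{(q_v)}\left\{R^2\max_{\lambda\in[\mu,L]}\Big(1-\lambda\sum_vq_v(\lambda)\Big)^2+\sigma^2\max_{\lambda\in[\mu,L]}\sum_vq_v(\lambda)^2\right\},\tag{1}$$
*where each $q_v$ is a real polynomial of degree at most $\operatorname{ht}(v)$. The value is the same if the noise is required to be Gaussian.*

The right side involves the graph only through its heights. This answers our question for quadratics.

**Theorem 2 (Forks can be cut).** *For every forest $\mathcal T$ and all $\mu,L,R,\sigma$,*
$$\mathcal R(\mathcal T)=\mathcal R(\mathcal T^{\rm cut}).$$

Thus the default HiGrad tree is worth exactly as much as four independent runs of lengths $3N/7$, $2N/7$, $N/7$, and $N/7$.

**Remark.** The proof gives more than a bound in expectation. For any $\delta>0$, in a suitable dimension, every algorithm has squared error at least $(1-\delta)\mathcal R(\mathcal G)$ with probability at least $1-\delta$ on some problem. A confidence ball of fixed radius below $\mathcal R(\mathcal G)^{1/2}$ therefore has worst-case coverage zero.

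### 2.3 An effective sample size

To evaluate (1), put
$$\kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad a=\frac{\sigma^2}{\mu^2R^2}.$$
The constraint $\|\theta^*\|\le R$ is worth about $a$ gradients. Let $J$ be a geometric random variable with $\mathbb P(J\ge k)=\rho^{2k}$, whose mean is about $\sqrt\kappa/4$ for large $\kappa$. Define $N_{\rm eff}$ by
$$\frac1{N_{\rm eff}}=\mathbb E\,\frac1{a+m_J}=(1-\rho^2)\sum_{k\ge0}\frac{\rho^{2k}}{a+m_k}.\tag{2}$$
In words, we prune $J$ layers of leaves, add $a$ to the number of surviving vertices, and take the harmonic mean.

**Theorem 3 (Effective sample size).** *For every $\mathcal G$ and all $\mu,L,R,\sigma$,*
$$\frac18\cdot\frac{\sigma^2}{\mu^2N_{\rm eff}}\le\mathcal R(\mathcal G)\le8\cdot\frac{\sigma^2}{\mu^2N_{\rm eff}}.$$

### 2.4 Optimality

Su and Zhu show that a tree of fixed shape retains the asymptotic covariance $H^{-1}VH^{-1}/N$ of Ruppert–Polyak averaging (Polyak and Juditsky, 1992). On quadratics, we can say exactly which growing trees allow this.

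**Theorem 4 (Efficient trees).** *Fix $\mu,L,R,\sigma$ and take a sequence of graphs with $N\to\infty$. There are algorithms satisfying*
$$\mathbb E\|\widehat\theta-\theta^*\|^2\le\frac{\operatorname{tr}(H^{-1}VH^{-1})}N+o(1/N),\tag{3}$$
*uniformly over dimensions and problems, if and only if $N_{\rm eff}/N\to1$. In that case one can also achieve, uniformly,*
$$\mathbb E\Big\|\widehat\theta-\theta^*+\frac1N\sum_vH^{-1}\epsilon_v\Big\|^2=o(1/N).\tag{4}$$

For example, a tree with $T$ threads has $m_k\ge N-kT$. Splitting (2) at $k=N/(2T)$ shows that every tree with $T=o(N/\log N)$ is efficient, whatever its shape. Since $m_1=N-T$, efficiency fails if $T/N$ stays away from zero.

### 2.5 Proof sketch

Put $b_v=H\theta^*-\epsilon_v$, so that $g_v=Hx_v-b_v$. Each vertex thus supplies one multiplication by $H$ and one noisy copy of $H\theta^*$.

Plain SGD already suggests why forks are dispensable. Suppose an iterate $y$ is passed to $B$ branches. By linearity, the sum of their later iterates is unchanged if one branch starts from $By$ and the rest start from the origin. The next lemma extends this observation.

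**Lemma 5.** *If each $q_v$ has degree exactly $\operatorname{ht}(v)$, some algorithm on $\mathcal G$ outputs $\sum_vq_v(H)b_v$ on every quadratic problem.*

*Proof.* A message is a polynomial $P(\lambda)=\sum_j\lambda^jy_j$ with coefficients in $\mathbb R^d$. Its *value*, which the algorithm need not know, is $\sum_jH^jy_j$. Each vertex of height $k\ge1$ sends a message of degree at most $k$ to one child of height $k-1$.

Let $v$ have height $k$, and let $P$ be the sum of its incoming messages, or zero if there are none. Let $y$ be the coefficient of $\lambda^{k+1}$ in $P$, and let $c$ be the leading coefficient of $q_v$. The vertex queries $x_v=-y/c$ and forms
$$P_v(\lambda)=P(\lambda)+q_v(\lambda)(\lambda x_v-g_v).$$
The terms of degree $k+1$ cancel, and the value of $P_v$ exceeds that of $P$ by $q_v(H)b_v$. At height zero the messages are constant vectors. Their sum is the required output. ∎

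The error of this output is
$$\widehat\theta-\theta^*=-\Big(I-H\sum_vq_v(H)\Big)\theta^*-\sum_vq_v(H)\epsilon_v.\tag{5}$$
Polynomials of exact degree are dense among those allowed in (1), so (5) proves the upper bound in Proposition 1.

The lower bound rests on a converse. An orthogonal matrix $U$ acts on $\omega=(H,\theta^*,(b_v))$ by $U\omega=(UHU^\top,U\theta^*,(Ub_v))$.

**Lemma 6.** *Let $d\ge N(D+2)^2$, and let $\omega$ be random with an orthogonally invariant law. Let $\zeta_1,\dots,\zeta_{N(D+1)}$ be i.i.d. centered isotropic Gaussian vectors independent of $\omega$, and put*
$$\mathcal K=\operatorname{span}\big(\{H^jb_v:0\le j\le\operatorname{ht}(v)\}\cup\{H^j\zeta_l:j\ge0\}\big).$$
*For every algorithm on $\mathcal G$ and every $c>0$,*
$$\mathbb P(\|\widehat\theta-\theta^*\|<c)\le\mathbb P(\operatorname{dist}(\theta^*,\mathcal K)<c).$$

When every eigenvalue of $H$ has large multiplicity, the directions $\zeta_l$ are useless and the relevant inner products concentrate. The distance to $\mathcal K$ then becomes a polynomial approximation problem, and duality gives (1).

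## 3 Non-Quadratic Objectives

We now let the Hessian vary.

**Assumption 3 (Smoothness).** For known $s>1$ and $M>0$, and $\ell=\lceil s\rceil-1$, the $\ell$th derivative of $\nabla f$ is Hölder continuous in operator norm with exponent $s-\ell$ and constant $M$.

The case $s=2$ is a Lipschitz Hessian, a global version of the smoothness assumed for HiGrad.

### 3.1 The rate in fixed dimension

In a forest, the *depth* $|v|$ is the number of vertices on the path from the root to $v$, so a root has depth one. Define
$$W(h)=\sum_v\min\{1,(h^2|v|)^{d/2}\},$$
and let $h_*\in(0,1]$ be the unique solution of $h^{2s}W(h)=1$. A vertex can locate $\theta^*$ to within about $|v|^{-1/2}$. Hence $W(h)$ is roughly the number of queries that can be placed within $h$ of $\theta^*$.

**Theorem 7 (Confidence balls on an arbitrary forest).** *Fix $d$ and $\alpha\in(0,1)$. There are constants $c,C>0$, independent of the forest, for which the following hold under Assumptions 1–3.*

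1. *Some algorithm satisfies $\mathbb P(\|\widehat\theta-\theta^*\|\le Ch_*^s)\ge1-\alpha$ on every problem.*
2. *Every algorithm satisfies $\mathbb P(\|\widehat\theta-\theta^*\|\ge ch_*^s)\ge1/4$ on some problem with Gaussian noise.*

Take $s=2$ and $d\ge4$, and consider a root segment of length $\sqrt N$ followed by about $N$ leaves. This tree has $h_*^2\asymp N^{-1/2}$. Its cut has $W(h)\lesssim\sqrt N+Nh^d$, and hence $h_*^2\gtrsim N^{-1/4}$.

The gap is caused by the variation of the Hessian. On quadratics in fixed dimension, repeated queries at the origin and the coordinate vectors give error $O(N^{-1/2})$ on any graph.

### 3.2 A separation in unrestricted dimension

The constants in Theorem 7 depend on $d$. The next result shows that sharing also helps in the dimension-free setting of Theorem 2.

**Theorem 8 (Sharing helps in unrestricted dimension).** *Suppose Assumptions 1–3 hold with $s=2$ and symmetrically distributed noise. Let $\mathcal T_n$ have a root segment of length $n^2$ followed by $n^2$ branches of length $6n$, so that $N\asymp n^3$.*

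1. *On $\mathcal T_n$, some algorithm has $\mathbb E\|\widehat\theta-\theta^*\|^2\le C/N$, with $C$ independent of $d$ and $n$.*
2. *For every $\varepsilon>0$, there are $d$ and $c>0$ such that, for all $n$, every algorithm on $\mathcal T_n^{\rm cut}$ has worst-case risk at least $cN^{-2/3-\varepsilon}$.*

The algorithm uses the shared iterate as an anchor, as in SVRG (Johnson and Zhang, 2013). Each branch runs SGD on $f$, and also on a tilted objective whose minimizer is the anchor. The error of the second run is observable. Subtracting it cancels most of the bias of the first run, in the manner of a bootstrap correction.

## 4 Configuring the Tree

**Thread length.** Su and Zhu compare trees with the same number of threads by their thread length $D$. Theorem 7 justifies this criterion. In a symmetric HiGrad tree, at least half of the vertices have depth at least $D/2$, so
$$h_*^s\asymp N^{-1/2}+\big(ND^{d/2}\big)^{-s/(2s+d)}.$$
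Root-$N$ accuracy is therefore possible if and only if $D\gtrsim N^{1/s}$.

**Where to fork.** For quadratics, it is best to split at the start when $N$ and $D$ are prescribed. Indeed, the number of vertices of height $k$ in a forest is nonincreasing in $k$, so $m_k\le N(1-k/D)$ for $k\le D$. When $D$ divides $N$, equal independent runs attain all these bounds. Raising heights can only decrease (1).

**How often to fork.** Frequent forking has a sharp threshold, of the same form as that of Kesten and Stigum (1966) for branching processes.

**Corollary 9.** *Let a root segment of length $n_0$ be followed by $K$ levels of $B$-fold forks, with segments of length $n$. Put*
$$n_c=\frac{\log B}{2\log(1/\rho)}.$$
*For fixed $B\ge2$ and $n,\mu,L,R,\sigma$, and uniformly in $K$ and $n_0$,*
$$N\,\mathcal R(\mathcal T)\asymp\begin{cases}1,&n>n_c,\\ 1+\log(N/n_0),&n=n_c,\\ (N/n_0)^{1-n/n_c},&n<n_c.\end{cases}$$

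For large $\kappa$, the critical length is about $\frac14\sqrt\kappa\log B$. Below it, no algorithm attains the rate $1/N$ unless the root takes a fixed fraction of the budget.

## 5 Extensions

**State-dependent noise.** Theorems 3 and 7 remain true for the usual oracle $g_v=g(x_v,Z_v)$, where the $Z_v$ are i.i.d. and $g$ is unbiased with variance at most $\sigma^2$ at every point. In particular, cutting changes the quadratic risk for this oracle by at most a universal factor.

**No strong convexity.** Heights also determine the optimal objective gap.

**Corollary 10.** *For quadratics with $0\preceq H\preceq LI$ and a minimizer of norm at most $R$, the dimension-free minimax value of $\mathbb Ef(\widehat\theta)-\min f$ on $\mathcal G$ is within universal constant factors of*
$$\Psi=\min\left\{LR^2,\ \min_{0\le k<D}\left(\frac{LR^2}{(k+1)^2}+\frac{\sigma R}{\sqrt{m_k}}\right)\right\}.$$

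For equal runs, taking $k\approx D/2$ recovers the rate $LR^2/D^2+\sigma R/\sqrt N$ of Woodworth et al. (2020). On other graphs that expression can be far too small. For the tree in Section 3.1 it gives $N^{-1/2}$, whereas $\Psi\asymp N^{-1/4}$.

## 6 Discussion and Future Work

Sharing gives no minimax protection against poor conditioning or a distant starting point on a quadratic. Its benefit appears when the Hessian varies, because it lets many gradients be measured near the minimizer.

Two limitations suggest further work. First, we have not determined the dimension-free rate for non-quadratic objectives on a general tree. Theorems 3 and 8 show that both heights and sharing matter there. Second, our algorithms use the constants of the problem class, and some are costly. Lemma 5 stores about $D$ vectors per thread, and Theorem 7 uses a grid. It would be useful to attain the same rates with the small memory and the studentized intervals of HiGrad.

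## Appendix A. Proofs for Quadratic Objectives

### A.1 Proof of Lemma 6

Condition on the seed. We give the algorithm extra information in rounds $t=1,\dots,D$, serving the vertices of height $D-t$ in round $t$. Their ancestors have all been served earlier. For $d\times N$ matrices $X_1,\dots,X_{D+1}$, define $\mathcal K_0=\{0\}$ and
$$\mathcal S_t=\mathcal K_{t-1}+\operatorname{col}(X_t),\qquad \mathcal K_t=\mathcal S_t+H\mathcal S_t+\operatorname{span}\{b_v:\operatorname{ht}(v)=D-t\}.$$
For $t\le D$, the space $\mathcal K_t$ is spanned by vectors $H^jy$, where $j\le D$ and $y$ is some $b_v$ or a column of $X_1,\dots,X_D$. Its dimension is at most $N(D+1)^2\le d-N$.

In round $t$, choose $X_t$ with orthonormal columns in $\mathcal K_{t-1}^\perp$ so that $\mathcal S_t$ contains all queries of that round. Gram–Schmidt gives a measurable choice. Then reveal
$$Y_t=\big(H\Pi_t,\ (b_v)_{\operatorname{ht}(v)=D-t}\big),$$
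where $\Pi_t$ projects onto $\mathcal S_t$. This determines the answers $Hx_v-b_v$. Finally, choose $X_{D+1}$ in the same way so that $\widehat\theta\in\mathcal S_{D+1}$.

Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. Then $X_t$ and $\mathcal S_t$ are $\mathcal F_{t-1}$-measurable, and $\mathcal K_t$ is $\mathcal F_t$-measurable. Write $\Gamma(\mathcal S)$ for the group of orthogonal maps that fix a subspace $\mathcal S$ pointwise.

*Step 1: given $\mathcal F_t$, the law of $\omega$ is almost surely $\Gamma(\mathcal K_t)$-invariant.* We use the following standard fact. If a law is invariant under a compact group and $Y$ is an equivariant statistic, then the conditional law $P_y$ given $Y=y$ can be chosen invariant under the stabilizer of $y$. Indeed, $(U^{-1})_*P_{Uy}$ is a version of the conditional law for each $U$, and its Haar average is an equivariant version.

The claim holds for $t=0$. Assume it for $t-1$ and condition on $\mathcal F_{t-1}$. The law of $\omega$ is then invariant under the subgroup $\Gamma(\mathcal S_t)$. For $U$ in this subgroup, $UHU^\top\Pi_t=UH\Pi_t$, so $Y_t$ is equivariant under left multiplication. The stabilizer of its value is $\Gamma(\mathcal K_t)$. This completes the induction.

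*Step 2: the frames may be taken uniformly random.* Put
$$F_{D+1}(\omega,X_1,\dots,X_{D+1})=\mathbf 1\{\operatorname{dist}(\theta^*,\mathcal S_{D+1})<c\}.$$
Define $F_{t-1}$ by averaging $F_t$ over a uniformly distributed orthonormal frame $X_t$ in $\mathcal K_{t-1}^\perp$. These functions do not depend on the algorithm, and each is invariant under simultaneous rotation of its arguments.

Any $U\in\Gamma(\mathcal K_{t-1})$ fixes $X_1,\dots,X_{t-1}$. Hence, for the algorithm's frames, Step 1 gives
$$\begin{aligned}\mathbb E[F_t(\omega,X_{\le t})\mid\mathcal F_{t-1}]&=\mathbb E[F_t(U\omega,X_{\le t})\mid\mathcal F_{t-1}]\\&=\mathbb E[F_t(\omega,X_{<t},U^\top X_t)\mid\mathcal F_{t-1}].\end{aligned}$$
Averaging over Haar-distributed $U$ shows that $\mathbb EF_t=\mathbb EF_{t-1}$. Thus $\mathbb EF_{D+1}=\mathbb EF_0$, which is the value of $\mathbb EF_{D+1}$ for uniformly random frames.

Such frames can be generated by projecting $N$ fresh vectors $\zeta_l$ onto $\mathcal K_{t-1}^\perp$ and orthonormalizing. In that construction $\mathcal S_{D+1}\subseteq\mathcal K$, because a vector $b_v$ enters in round $D-\operatorname{ht}(v)$ and gains at most one factor $H$ in each later round. Since $\widehat\theta\in\mathcal S_{D+1}$ for the algorithm's frames, the lemma follows. ∎

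### A.2 Proof of Proposition 1

Only the lower bound remains. For probability measures $\pi,\nu$ on $[\mu,L]$, let
$$\mathcal V(\pi,\nu)=\inf_{(q_v)}\left\{R^2\int\Big(1-\lambda\sum_vq_v\Big)^2d\pi+\sigma^2\int\sum_vq_v^2\,d\nu\right\},$$
with the degree constraints of (1).

**Lemma 11.** *For every $\delta\in(0,1)$, there is a random quadratic problem with Gaussian noise, satisfying Assumptions 1 and 2 and*
$$\operatorname{tr}(H^{-1}VH^{-1})=\sigma^2\int\lambda^{-2}d\nu,$$
*on which every algorithm has $\|\widehat\theta-\theta^*\|^2\ge(1-\delta)\mathcal V(\pi,\nu)$ with probability at least $1-\delta$.*

*Proof.* By Carathéodory's theorem, we may replace $\pi$ and $\nu$ by finitely supported measures with the same moments of orders $-2,\dots,2D$. Let $\pi_i,\nu_i$ be their masses at the points $\lambda_i$.

Take one block $\mathbb R^{d_0}$ for each $i$. On that block, set
$$H=\lambda_iI,\qquad\theta^*=R\sqrt{\pi_i}\,u_i,\qquad\epsilon_v=\sigma\sqrt{\nu_i}\,\xi_{v,i},$$
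where $u_i$ is a unit vector and the $\xi_{v,i}$ are independent $\mathcal N(0,I/d_0)$ vectors. Rotate everything by an independent Haar matrix. Given the rotation, this is an admissible problem with the stated trace. Moreover, Lemma 6 applies for large $d_0$.

Scale the $\zeta_l$ to have covariance $I/d_0$, and undo the rotation. In block $i$, the Gram matrix of the vectors $u_i,(\xi_{v,i})_v,(\zeta_{l,i})_l$ has fixed size and converges in probability to the identity as $d_0\to\infty$. For large $d_0$, all these matrices dominate $(1-\delta)I$ with probability at least $1-\delta$.

Any $y\in\mathcal K$ equals $\sum_vq_v(H)b_v+\sum_lp_l(H)\zeta_l$ for polynomials with $\deg q_v\le\operatorname{ht}(v)$. In block $i$, the vector $y-\theta^*$ has coefficient $R\sqrt{\pi_i}\,(\lambda_i\sum_vq_v(\lambda_i)-1)$ on $u_i$ and coefficient $-\sigma\sqrt{\nu_i}\,q_v(\lambda_i)$ on $\xi_{v,i}$. On the event above, summing over blocks gives $\|y-\theta^*\|^2\ge(1-\delta)\mathcal V(\pi,\nu)$ for all $y\in\mathcal K$ simultaneously. Lemma 6 completes the proof. ∎

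It follows that $\mathcal R(\mathcal G)\ge\sup_{\pi,\nu}\mathcal V(\pi,\nu)$. The expression inside the definition of $\mathcal V$ is continuous and convex in $(q_v)$. It is continuous and affine in $(\pi,\nu)$, which ranges over a weakly compact convex set. Sion's (1958) minimax theorem therefore allows us to exchange the supremum and the infimum, and the result is the right side of (1). ∎

### A.3 Proof of Theorem 3

Put $\bar m_j=a+m_j$, $\Delta_0=1/\bar m_0$, and $\Delta_j=1/\bar m_j-1/\bar m_{j-1}\ge0$ for $j\ge1$. Then
$$1/N_{\rm eff}=\sum_{j\ge0}\Delta_j\rho^{2j}.$$
Parametrize $[\mu,L]$ by
$$\lambda=\Lambda|1-\rho z|^2,\qquad z=e^{i\varphi},\qquad\Lambda=\mu/(1-\rho)^2.$$
Equivalently, $\cos\varphi=(L+\mu-2\lambda)/(L-\mu)$.

*Upper bound.* The normalized Chebyshev polynomial
$$r_j(\lambda)=\tau_j\cos j\varphi,\qquad\tau_j=\frac2{\rho^j+\rho^{-j}},$$
has degree $j$ and satisfies $r_j(0)=1$ and $|r_j|\le2\rho^j$ on $[\mu,L]$. For $0\le k\le\infty$, define on this interval
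$$Q_k=\sum_{j=0}^k\frac{r_j-r_{j+1}}{\bar m_j},\qquad q_v=\frac{Q_{\operatorname{ht}(v)}}\lambda.$$
Each $q_v$ is a polynomial of degree exactly $\operatorname{ht}(v)$. We claim that
$$aQ_\infty+\sum_vQ_{\operatorname{ht}(v)}=1,\qquad aQ_\infty^2+\sum_vQ_{\operatorname{ht}(v)}^2=\sum_{l\ge0}\Delta_lr_l^2.\tag{6}$$
In the first expression, the $j$th term has total weight $\bar m_j$, so the sum telescopes to $r_0=1$. In the second, the product of the $i$th and $j$th terms has total weight $\bar m_{\max(i,j)}$. The expression therefore equals
$$\sum_{i,j}\frac{(r_i-r_{i+1})(r_j-r_{j+1})}{\bar m_{\min(i,j)}}.$$
Substituting $1/\bar m_{\min(i,j)}=\sum_{l\le\min(i,j)}\Delta_l$ and telescoping proves (6).

Now $1-\lambda\sum_vq_v=aQ_\infty$, while $R^2a=\sigma^2/\mu^2$ and $\sum_l\Delta_lr_l^2\le4/N_{\rm eff}$. By (6), each of the two terms in (1) is at most $4\sigma^2/(\mu^2N_{\rm eff})$.

*Lower bound.* Let $\nu$ be the law of $\lambda$ when $\varphi$ has the Poisson density $(1-\rho^2)/(2\pi|1-\rho z|^2)$. Take $d\pi$ proportional to $\lambda^{-2}d\nu$, so that $d\pi\ge\mu^2\lambda^{-2}d\nu$. Then
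$$\mathcal V(\pi,\nu)\ge\sigma^2\inf_{(q_v)}\int\Big[\frac1a\Big(\frac1\lambda-\sum_vq_v\Big)^2+\sum_vq_v^2\Big]d\nu.$$

Let $c_k$ be the coefficients of $1/\lambda$ in the orthonormal polynomials of $\nu$. At most $m_k$ of the $q_v$ have a nonzero coefficient of order $k$. By the Cauchy–Schwarz inequality,
$$\frac1a\Big(c_k-\sum_{i=1}^{m_k}t_i\Big)^2+\sum_{i=1}^{m_k}t_i^2\ge\frac{c_k^2}{\bar m_k}$$
for all real $t_i$. Parseval's identity now gives
$$\mathcal V(\pi,\nu)\ge\sigma^2\sum_{k\ge0}\frac{c_k^2}{\bar m_k}.\tag{7}$$

It remains to compute the $c_k$. Write $\langle\cdot\rangle$ for the uniform average over $\varphi$. For $k\ge1$, the function
$$p_k=\operatorname{Re}[z^k(1-\rho\bar z)]=\cos k\varphi-\rho\cos(k-1)\varphi$$
is a polynomial of degree $k$ in $\lambda$. For real $F$,
$$\int p_kF\,d\nu=(1-\rho^2)\operatorname{Re}\Big\langle\frac{z^kF}{1-\rho z}\Big\rangle.$$
For $F=\cos j\varphi$, this vanishes if $0\le j<k$ and equals $(1-\rho^2)/2$ if $j=k$. Thus $p_k$ is the $k$th orthogonal polynomial, with squared norm $(1-\rho^2)/2$.

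Take $F=1/\lambda$ and use Cauchy's formula $\langle G(z)/(1-\rho\bar z)\rangle=G(\rho)$ with $G(z)=z^k(1-\rho z)^{-2}$. This gives $\int p_k\lambda^{-1}d\nu=\rho^k/(\Lambda(1-\rho^2))$. For $k=0$, use
$$\langle|1-\rho z|^{-4}\rangle=\sum_{j\ge0}(j+1)^2\rho^{2j}=\frac{1+\rho^2}{(1-\rho^2)^3}.$$
We obtain
$$c_0=\frac{1+\rho^2}{\mu(1+\rho)^2},\qquad c_k^2=\frac{2(1-\rho^2)\rho^{2k}}{\mu^2(1+\rho)^4}\quad(k\ge1).$$
In particular,
$$c_k^2\ge\frac{(1-\rho^2)\rho^{2k}}{8\mu^2}\qquad(k\ge0).\tag{8}$$
Combining (7), (8), and Lemma 11 finishes the proof. ∎

### A.4 Proof of Theorem 4

Let
$$\eta=\frac1{N_{\rm eff}}-\frac1{\bar m_0}=\sum_{l\ge1}\Delta_l\rho^{2l}.$$
The condition $N_{\rm eff}/N\to1$ is equivalent to $N\eta\to0$.

For sufficiency, use the polynomials of Section A.3. The identities (6) imply
$$a\Big(Q_\infty-\frac1{\bar m_0}\Big)^2+\sum_v\Big(Q_{\operatorname{ht}(v)}-\frac1{\bar m_0}\Big)^2=\sum_{l\ge1}\Delta_lr_l^2\le4\eta.$$
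Hence (5) gives
$$\mathbb E\Big\|\widehat\theta-\theta^*+\frac1{\bar m_0}\sum_vH^{-1}\epsilon_v\Big\|^2\le R^2\Big(\frac aN+2\sqrt{a\eta}\Big)^2+\frac{4\sigma^2\eta}{\mu^2}=o(1/N).$$
Replacing $\bar m_0$ by $N$ changes the vector by $O(N^{-3/2})$ in $L^2$. This proves (4), which implies (3).

For necessity, apply Lemma 11 to the measures of Section A.3. Those problems have $\operatorname{tr}(H^{-1}VH^{-1})=\sigma^2\sum_kc_k^2\le\sigma^2/\mu^2$. By (7) and (8), the worst-case excess of the risk over $\operatorname{tr}(H^{-1}VH^{-1})/N$ is at least
$$\sigma^2\sum_kc_k^2\Big(\frac1{\bar m_k}-\frac1{\bar m_0}\Big)-\sigma^2\Big(\frac1N-\frac1{\bar m_0}\Big)\sum_kc_k^2\ \ge\ \frac{\sigma^2}{\mu^2}\Big(\frac\eta8-\frac a{N^2}\Big).$$
So (3) forces $N\eta\to0$. ∎

## Appendix B. Proofs Under Assumption 3

Throughout this appendix, $t_j=j+\lceil2\kappa\rceil$ and $\gamma_j=2/(\mu t_j)\le1/L$. We use a simple form of Chung's lemma.

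**Lemma 12.** *Let $0<p\le1$ and $A\ge0$. If a nonnegative sequence satisfies $a_j\le(1-2/t_j)a_{j-1}+At_j^{-1-p}$, then $a_j\le\max\{t_0^pa_0,A\}\,t_j^{-p}$.*

*Proof.* Use induction and the inequality $(1-2/t)(t-1)^{-p}\le(1-1/t)t^{-p}$, valid for $t\ge2$. ∎

### B.1 Proof of the lower bound in Theorem 7

Write $h=h_*$ and $\bar\lambda=(\mu+L)/2$. Fix a smooth function $\psi$ supported in the unit ball with $\|\nabla\psi(0)\|=1$. For $\xi\in\mathbb R^d$, let
$$f_0(x)=\frac{\bar\lambda}2\|x-\xi\|^2,\qquad f_1(x)=f_0(x)+\beta h^{s+1}\psi\Big(\frac{x-\xi}h\Big),$$
and take $\mathcal N(0,\sigma^2I/d)$ noise.

Since $h\le1$, the perturbation has Hessian $O(\beta)$ and Hölder constant $O(\beta)$. For a small constant $\beta$, both Hessians therefore lie between $\mu I$ and $LI$. As $\|\nabla f_1(\xi)\|=\beta h^s$, the distance between the two minimizers lies between $\beta h^s/L$ and $\beta h^s/\mu$. Thus both problems are admissible if $\|\xi\|\le R/2$ and $\beta$ is small enough.

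Draw $\xi$ from $\mathcal N(0,R^2I/(16d))$ and run the algorithm on $f_0$. The query $x_v$ is a function of the seed and of the vectors $\bar\lambda\xi-\epsilon_u$ at its $|v|-1$ strict ancestors. Given these, $\xi$ is Gaussian with precision at most $C|v|I$, so its density is at most $C|v|^{d/2}$. Consequently,
$$\sum_v\mathbb P(\|x_v-\xi\|\le h)\le CW(h).$$
Since $\mathbb P(\|\xi\|\le R/2)\ge3/4$, the same bound holds, with $2C$ in place of $C$, for some fixed $\xi$ of norm at most $R/2$.

For this $\xi$, let $P_0,P_1$ be the joint laws of the seed and the answers under $f_0,f_1$. The two gradients differ by $O(\beta h^s)$, and only within distance $h$ of $\xi$. Listing ancestors before descendants and applying the chain rule gives
$$\mathrm{KL}(P_0\|P_1)=\frac d{2\sigma^2}\sum_v\mathbb E_0\|\nabla f_1(x_v)-\nabla f_0(x_v)\|^2\le C\beta^2h^{2s}W(h)=C\beta^2.$$
For small $\beta$, Pinsker's inequality bounds the total variation distance by $1/2$. The open balls of radius $\beta h^s/(2L)$ around the two minimizers are disjoint. Under one of the two laws, therefore, $\widehat\theta$ misses the correct ball with probability at least $1/4$. ∎

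### B.2 Proof of the upper bound in Theorem 7

The algorithm collects gradients on a common grid, an idea used for one-shot federated learning by Salehkaleybar et al. (2021). Write $h=h_*$. We may assume that $h$ is smaller than a suitable constant, since otherwise the output $0$ suffices. Put
$$A_1=L\sqrt d+2\sigma,\qquad A_2=(A_1+2\sigma)/\mu,\qquad\varrho_v=\max\{h,|v|^{-1/2}\},$$
and let $A\ge2(A_2+\ell\sqrt d)$ be a constant chosen below.

*Step 1: the queries.* Each vertex receives a state $\theta_v$ from its parent, with $\theta_v=0$ at a root, and tosses a fair coin.

- On heads, it queries $\theta_v$ and passes on the projection of $\theta_v-\gamma_{|v|}g_v$ onto the ball of radius $R$.
- On tails, it passes on $\theta_v$ unchanged and *probes*: it queries a uniformly random point of $h\mathbb Z^d$ within distance $A\varrho_v$ of $\theta_v$.

By strong convexity, the mean squared error $a_j$ of the state after $j$ vertices satisfies
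$$a_j\le(1-\gamma_j\mu)a_{j-1}+\gamma_j^2(4L^2R^2+\sigma^2).$$
Lemma 12 gives $\mathbb E\|\theta_v-\theta^*\|^2\le C_0/|v|$, where $C_0$ does not depend on $A$.

*Step 2: many probes fall near $\theta^*$.* Give $v$ the weight $(h/\varrho_v)^d\le1$. The total weight is $W(h)=h^{-2s}$. Call $v$ *good* if $\|\theta_v-\theta^*\|\le A\varrho_v/2$, and *bad* otherwise. Each vertex is bad with probability at most $4C_0/A^2$.

By Markov's inequality, the bad vertices carry more than $1/8$ of the weight with probability at most $32C_0/A^2$. Choose $A$ so that this is at most $\alpha/4$. By Chebyshev's inequality, the probing vertices carry less than $1/4$ of the weight with probability at most $4h^{2s}$. Outside these events, the good probing vertices have weight at least $h^{-2s}/8$.

Call a grid point *central* if it is within $Ah/2$ of $\theta^*$. There are $O(1)$ central points. Given all coins and states, the probe locations are independent, and a good probing vertex hits any specified central point with probability at least $(3A)^{-d}(h/\varrho_v)^d$. By Chebyshev's inequality, outside a further event of probability $O(h^{2s})$, every central point is probed at least $ch^{-2s}$ times.

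Condition also on the probe locations. Probe answers never affect a state, so they are independent and unbiased, with variance at most $\sigma^2$. Except with probability $\alpha/4$, the mean probe answer at every central point is within $Ch^s$ of the gradient there.

*Step 3: a coarse estimate.* Let $k_1=\lceil h^{1-s}\rceil$ and $k_2=\lceil h^{-2}\rceil$. At each grid point with at least $k_1k_2$ probes, split the first $k_1k_2$ answers into $k_1$ blocks of size $k_2$. Call the point *flat* if more than half of the block means have norm at most $A_1h$.

Each block mean is within $2\sigma h$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-k_1/8}$. All probes lie in the ball of radius $R+A$, which contains $O(h^{-d})$ grid points. Since $s>1$, the probability of a failure at any of these points tends to zero with $h$.

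If there is no failure, every flat point has gradient norm at most $(A_1+2\sigma)h$, and so lies within $A_2h$ of $\theta^*$. Moreover, the grid point nearest to $\theta^*$ is flat. Its gradient has norm at most $L\sqrt d\,h$, and it has enough probes because $k_1k_2=o(h^{-2s})$. Let $y$ be the first flat point in a fixed ordering. If there is none, output $0$.

*Step 4: interpolation.* On the events above, all points of $y+h\{0,\dots,\ell\}^d$ are central. Let $\widehat P$ interpolate the mean probe answers at these points, with degree at most $\ell$ in each variable.

This interpolation reproduces the Taylor polynomial of $\nabla f$ of order $\ell$ at $y$, which is within $Ch^s$ of $\nabla f$ at distance $O(h)$ from $y$. The Lagrange basis is bounded by a constant on the ball $\mathcal B$ of radius $A_2h$ around $y$. Hence $\|\widehat P-\nabla f\|\le Ch^s$ on $\mathcal B$.

Let $\widehat\theta$ minimize $\|\widehat P\|$ over $\mathcal B$. Since $\theta^*\in\mathcal B$,
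$$\mu\|\widehat\theta-\theta^*\|\le\|\nabla f(\widehat\theta)\|\le Ch^s+\|\widehat P(\theta^*)\|\le2Ch^s.$$
The total failure probability is at most $\alpha/2+o(1)$ as $h\to0$, uniformly over forests and problems. ∎

### B.3 Proof of Theorem 8

*Part 1.* Constants here do not depend on $d$. The map $x\mapsto x-\gamma_j\nabla f(x)$ is a contraction with factor $1-2/t_j$. Run SGD from the origin along the root segment, and call the last iterate $y$. Lemma 12 gives $\mathbb E\|y-\theta^*\|^2\le C/n^2$.

Each branch runs two recursions for $n$ steps from $u_0=u_0'=y$:
$$u_j=u_{j-1}-\gamma_j\Big[g^{(1)}(u_{j-1})+\tfrac12g^{(2)}(y)-\tfrac12g^{(3)}(y)\Big],$$
$$u_j'=u_{j-1}'-\gamma_j\Big[g^{(4)}(u_{j-1}')-\tfrac12g^{(5)}(y)-\tfrac12g^{(6)}(y)\Big].$$
Here $g^{(1)},\dots,g^{(6)}$ denote six fresh queries at each step. The branch reports $y+u_n-u_n'$, and $\widehat\theta$ is the average of the $n^2$ reports.

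Condition on $y$. The reports are then i.i.d. The two brackets have conditional means $\nabla f(u_{j-1})$ and $\nabla f(u'_{j-1})-\nabla f(y)$. By contraction and Lemma 12, each recursion is within mean squared distance $C/t_j$ of its noiseless version. Each report therefore has variance at most $C/n$. The noiseless version of $u_j'$ is constantly $y$, so $\delta_j=u_j'-y$ satisfies $\mathbb E[\|\delta_j\|^2\mid y]\le C/t_j$.

By symmetry, the noise terms in the two brackets have the same law. The mean of the report depends only on the marginal laws of $u_n$ and $u'_n$. To compute it, we may therefore couple the recursions so that their noise terms coincide. Under this coupling, put $w_j=y+u_j-u_j'-\theta^*$, so that $u_j=\theta^*+\delta_j+w_j$. Abbreviating $w=w_{j-1}$ and $\delta=\delta_{j-1}$, we have
$$\begin{aligned}w_j={}&w-\gamma_j\big[\nabla f(\theta^*+\delta+w)-\nabla f(\theta^*+\delta)\big]\\&-\gamma_j\big[\nabla f(\theta^*+\delta)-\nabla f(\theta^*)-\nabla f(y+\delta)+\nabla f(y)\big].\end{aligned}$$
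The last bracket equals $\int_0^1[\nabla^2f(\theta^*+t\delta)-\nabla^2f(y+t\delta)]\delta\,dt$. Hence
$$\|w_j\|\le(1-2/t_j)\|w_{j-1}\|+\gamma_jM\|y-\theta^*\|\,\|\delta_{j-1}\|.$$
Since $w_0=y-\theta^*$, Lemma 12 with $p=1/2$ gives $\mathbb E[\|w_n\|\mid y]\le C\|y-\theta^*\|/\sqrt n$. This bounds the conditional bias of a report. Adding squared bias and variance,
$$\mathbb E\|\widehat\theta-\theta^*\|^2\le\frac{C\,\mathbb E\|y-\theta^*\|^2}n+\frac C{n\cdot n^2}=O(1/N).$$

*Part 2.* The cut consists of one run of length $n^2+6n$ and $n^2-1$ runs of length $6n$. Thus
$$W(h)\le7n^2+6n^3(6nh^2)^{d/2}.$$
For $h=c_d\,n^{-1/2-1/(d+4)}$ with $c_d$ small, we have $h^4W(h)\le1$, and so $h_*\ge h$. Gaussian noise is symmetric, so Theorem 7 bounds the risk below by a multiple of $n^{-2-4/(d+4)}$. Since $N\asymp n^3$, it suffices to take $d$ large. ∎

## Appendix C. Other Proofs

**Proof of Corollary 9.** For $0\le i<K$ and $in\le k<(i+1)n$,
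$$n_0+B^{K-i}\le m_k\le n_0+2nB^{K-i}.$$
Also $m_{Kn+j}=(n_0-j)_+$ for $j\ge0$. Splitting the sum at $j=n_0/2$ shows that $\sum_j\rho^{2j}/(a+(n_0-j)_+)\asymp1/n_0$. Since $\rho^{2n}=B^{-n/n_c}$, we obtain
$$\frac1{N_{\rm eff}}\asymp\sum_{i=0}^K\frac{B^{-in/n_c}}{n_0+B^{K-i}},\qquad N\asymp n_0+B^K.$$
If $n_0>B^K$, the sum has order $1/N$ and $N/n_0\asymp1$. Otherwise, the terms with $B^i\le B^K/n_0$ have order $N^{-1}B^{i(1-n/n_c)}$, and the remaining terms sum to at most a constant times the last of these. Summing the geometric series and applying Theorem 3 gives the three cases. ∎

**State-dependent noise.** The lower bounds still apply because the class of problems is larger, and the proof in Section B.2 is unchanged.

For Theorem 3, identity (5) holds pathwise and its noise terms are martingale differences. The bias bound is as before, so it suffices to bound $\sum_v\max_\lambda q_v^2$. Since $\rho\tau_j\le\tau_{j+1}\le\tau_j\le2\rho^j$,
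$$\begin{aligned}|r_j-r_{j+1}|^2&\le|\tau_j-\tau_{j+1}z|^2=(\tau_j-\tau_{j+1})^2+\tau_j\tau_{j+1}|1-z|^2\\&\le4\rho^{2j}|1-\rho z|^2=4(\rho^j-\rho^{j+1})^2\,\lambda/\mu.\end{aligned}$$
Therefore
$$|q_v|\le\frac2\mu\sum_{j\le\operatorname{ht}(v)}\frac{\rho^j-\rho^{j+1}}{\bar m_j}.$$
The second identity in (6), with $\rho^j$ in place of $r_j$, gives $\sum_v\max_\lambda q_v^2\le4/(\mu^2N_{\rm eff})$. ∎

**Proof of Corollary 10.** The output $0$ has gap at most $LR^2/2$. Next fix $k<D$ and an integer $0\le j\le k+1$. With $\lambda=L\sin^2t$, let
$$r(\lambda)=\frac{\sin(2j+1)t}{(2j+1)\sin t}=\frac1{2j+1}\sum_{|i|\le j}\cos2it.$$
This polynomial has degree $j$ and satisfies
$$r(0)=1,\qquad\lambda r^2\le\frac L{(2j+1)^2},\qquad0\le1-r\le\min\{2,\,2j^2\lambda/L\}.$$
Take $q_v=(1-r)/(\lambda m_k)$ if $\operatorname{ht}(v)\ge k$, and $q_v=0$ otherwise. By Lemma 5, density, and (5), the minimax gap is at most
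$$\frac{LR^2}{2(2j+1)^2}+\frac{2\sigma^2j^2}{Lm_k}.$$
Choosing $j=\min\{k+1,\lfloor(LR\sqrt{m_k}/\sigma)^{1/2}\rfloor\}$ and minimizing over $k$ gives the upper bound $5\Psi/2$.

For the lower bound, put $\mu_j=L/(4j^2)$. Let $j\ge1$ be the smallest integer with $\mu_jR\sqrt{m_j}\le\sigma$, which exists because $m_D=0$. Apply Theorem 3 with $\mu=\mu_j$. Then $m_j\le a$ and
$$\rho^{2j}=\Big(\frac{2j-1}{2j+1}\Big)^{2j}\ge\frac19,$$
so $1/N_{\rm eff}\ge\rho^{2j}/(a+m_j)\ge1/(18a)$. The minimax squared distance is thus at least $R^2/144$. The minimax gap is at least $\mu_j/2$ times this, namely $LR^2/(1152j^2)$.

It remains to check that $\Psi\le2LR^2/j^2$. This is clear if $j=1$. If $j\ge2$, minimality gives
$$\frac{\sigma R}{\sqrt{m_{j-1}}}<\frac{LR^2}{4(j-1)^2}\le\frac{LR^2}{j^2},$$
and we take $k=j-1$ in the definition of $\Psi$. ∎
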